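# The maximal breakdown point of leave-one-out estimators of covariance matrix in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimators of the error covariance matrix which pool leave-one-out residuals by a rule with a threshold, such as a quantile, an M-scale or the minimum volume ellipsoid. The predictors may be nonlinear, but must be local and equivariant under changes of location and scale of each response. Responses may be replaced at arbitrary positions of a fixed design. We show that the largest asymptotic breakdown point in this class, at almost every sample, is 3/7 for one response and 2/5 for two or more. If the threshold is one half, as for the median, the values are 3/8 and 1/3. All four values are attained. The attaining estimators are consistent for nonsingular normal errors and a continuous regression function on a cube.

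## 1. Introduction

Let $y_i=(y_{i1},\dots,y_{ip})'$ be a vector of $p$ responses observed at a fixed design point $x_i\in R^q$, and suppose that

$$y_i=\eta(x_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $\eta$ is unknown, and the errors are independent with mean $0$ and a common covariance matrix $\Sigma$. We write $Y$ and $X$ for the matrices with rows $y_i'$ and $x_i'$. The first column of $X$ is $1_n$.

Extending the method of Gasser et al. [7], Ohtaki [11] estimated $\Sigma$ by predicting each $y_i$ from neighboring observations, with $y_i$ itself left out, and pooling the residuals. In his Section 8 he obtained robust estimators of the diagonal elements by pooling with a median or an M-scale. For one-dimensional regression his median estimator has asymptotic breakdown point 1/6.

Higher values have been found since. Rousseeuw and Hubert [14] used heights of triangles formed by the data, and Gelper et al. [8] showed that the best quantile of the heights of adjacent triangles has breakdown point 1/4. Ghement et al. [9] studied M-scales of consecutive differences. These can reach 1/2 when outliers occur independently with the same probability at every design point. That is a weaker requirement than the one in [11] and here, where the positions of the outliers are arbitrary.

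The estimators in [8], [9] and [11] use linear predictors. One might expect that a sufficiently robust smoother would raise the breakdown point to 1/2, the usual limit imposed by equivariance (see Davies and Gather [5]). We show that no local equivariant predictor does so, and we find the exact limits for the class defined in Section 2:

| | threshold 1/2 | best threshold |
|---|---|---|
| one variance ($p=1$) | 3/8 | 3/7 |
| whole matrix ($p\ge2$) | 1/3 | 2/5 |

The obstruction is the omission of $y_i$. When its neighbors form two distant clouds, a predictor has to guess to which cloud $y_i$ belongs. To attain the limits, the predictors must divide their guesses among the clouds in suitable proportions, wherever the outliers are placed. Our constructions establish sharpness. We make no claim about their computing time or their bias under contamination.

The paper is arranged as follows. Section 2 defines the class. In Section 3 we prove a finite-sample upper bound for its breakdown points. In Section 4 we construct affine equivariant estimators which attain the bound asymptotically for every threshold. They can also be made regression equivariant if the design is in general position. Section 5 proves their consistency under normal errors. Two combinatorial lemmas are proved in the Appendix.

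## 2. A class of estimators

For $a=1,\dots,M$, choose an index $i(a)$ and a neighborhood $N_a\subset\{1,\dots,n\}$ with $i(a)\notin N_a$. An index may be used several times or not at all. Let $\hat y_a$ be a measurable $R^p$-valued function of $(y_j)_{j\in N_a}$. These choices may depend on the design in any way. We consider

$$\hat\Sigma=\Phi(r_1,\dots,r_M),\qquad r_a=y_{i(a)}-\hat y_a, \tag{2.1}$$

where $\Phi$ takes non-negative definite values. We impose two conditions.

CONDITION 1. If a map $y\mapsto Dy+c$, with $D$ diagonal and positive definite, is applied to all the responses, then every $\hat y_a$ undergoes the same map.

CONDITION 2. There is an integer $h$, $1\le h\le M$, with the following properties:

(i) $\Phi$ is singular whenever at least $h$ residuals are zero;

(ii) along any sequence in which the $h$th smallest of the norms $\|r_a\|$ tends to infinity, $\Phi$ does not stay in a compact set of positive definite matrices.

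We call $h/M$ the *threshold*. Condition 2 is unaffected if the residuals are first multiplied by fixed positive constants, as in [11].

The *span* $d_a$ is the size of the smallest interval of integers containing $\{i(a)\}\cup N_a$. Put $\bar d=M^{-1}\sum_a d_a$. A sequence of estimators is *local* if the observations can be labeled so that $\bar d=o(n)$.

REMARK 2.1. Suppose that $\max_a\max_{j\in N_a}\|x_j-x_{i(a)}\|\to0$, and that the empirical distribution of one explanatory variable converges to a continuous distribution. Labeling by that variable gives $\max_a d_a=o(n)$, so the estimators are local.

Following Donoho and Huber [6], we define the *breakdown point* $\epsilon^*(Y)$ as the smallest fraction of rows of $Y$ whose replacement can take $\hat\Sigma$ out of every compact set of positive definite matrices.

EXAMPLE 2.1 (monotone scales). Let $p=1$. Let $\Phi$ be a symmetric, nondecreasing function of $|r_1|,\dots,|r_M|$, homogeneous of degree two and not identically zero. Write $\phi_j$ for its value at $j$ zeros and $M-j$ ones, and let $h$ be the least $j$ with $\phi_j=0$. Monotonicity gives (i). It also gives $\Phi\ge\phi_{h-1}|r|_{(h)}^2$, where $|r|_{(h)}$ is the $h$th smallest absolute residual, and hence (ii). This covers quantiles, trimmed means of squares and M-scales, and in particular both proposals in [11, Section 8].

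EXAMPLE 2.2 (minimum volume ellipsoid). Let $h<M$, and let $c$ be the $h/M$ quantile of $\chi^2_p$. Let $\Phi$ be the positive definite matrix of least determinant such that $r_a'\Phi^{-1}r_a\le c$ for at least $h$ residuals. Ties between $h$-subsets are broken by their labels, and $\Phi=0$ if some $h$ residuals lie in a proper subspace. This is the estimator of Rousseeuw [13], centered at the origin. It satisfies Condition 2. For $p=1$ it is a normalized quantile of the $r_a^2$.

## 3. Upper bounds for breakdown points

Throughout the paper we put

$$\rho=\begin{cases}2/3,&p=1,\\ 1/2,&p\ge2,\end{cases}\qquad \gamma=2-\rho,\qquad \epsilon_p(\alpha)=\min\Big\{\alpha,\ \frac{1-\alpha}{\gamma}\Big\}. \tag{3.1}$$

For $t>1$ define a map of $R^p$ by

$$F_t(u)=(t^2+tu_1,\ u_2/t,\ u_3,\dots,u_p)',$$

where only the first component is present if $p=1$. Given $\delta\in\{0,1\}^n$, obtain $Y^+$ from $Y$ by applying $F_t$ to the rows with $\delta_j=1$. Obtain $Y^-$ from $Y$ by applying $F_t^{-1}$ to the rows with $\delta_j=0$.

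Applying $F_t^{-1}$ to every row of $Y^+$ gives $Y^-$. Comparing two samples related in this way is a classical device (see [5]). The next lemma combines it with the omission of $y_{i(a)}$.

LEMMA 3.1. *Assume Condition 1, and let the $\delta_j$ be independent with $\Pr\{\delta_j=1\}=\rho$. For Lebesgue almost every $Y$, all sufficiently large $t\in\{2,4,8,\dots\}$ and every $a$,*

$$\Pr\{\|r_a(Y^+)\|\ge\sqrt t\}+\Pr\{\|r_a(Y^-)\|\ge\sqrt t\}\ge\gamma, \tag{3.2}$$

*where the probabilities refer to $\delta$.*

PROOF. Write $i=i(a)$ and $r^\pm=r_a(Y^\pm)$. Call a residual *small* if its norm is less than $\sqrt t$.

First fix $\delta$, and give $Y$ independent standard normal entries. If $\delta_i=1$, the first component $r_1^+$ is $ty_{i1}$ plus a quantity independent of $y_i$. Hence $r^+$ is small with probability at most $t^{-1/2}$. If $p\ge2$ and $\delta_i=0$, the same argument applies to the second component of $r^-$. By the Borel–Cantelli lemma, for almost every $Y$ the following hold for all large $t$, all $a$ and all $\delta$:

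(a) if $\delta_i=1$, then $r^+$ is not small;

(b) if $p\ge2$ and $\delta_i=0$, then $r^-$ is not small.

Now fix such a $Y$ and let $\delta$ be random. Let $E$ be the event that the first component of $\hat y_a(Y^+)$ is less than $t^2/2$, and put $\pi=\Pr(E)$. Since $i\notin N_a$, this event is independent of $\delta_i$.

Condition 1 gives $r_1^-=r_1^+/t$. If $\delta_i=0$ and $E$ fails, or if $\delta_i=1$ and $E$ occurs, then $|r_1^+|\ge t^2/2-t|y_{i1}|$. For large $t$, neither residual is small in these two cases. Together with (a) and (b), this gives

$$\Pr\{r^+\text{ small}\}\le(1-\rho)\pi,\qquad \Pr\{r^-\text{ small}\}\le\rho(1-\pi)+(1-\rho)\pi I_{\{p=1\}}.$$

By the choice of $\rho$, the right sides add up to $\rho$ for every $\pi$. This proves (3.2). ∎

THEOREM 3.1. *Assume Conditions 1 and 2, and suppose that $\bar d+2\le n/14$. Then, for Lebesgue almost every $Y$,*

$$\epsilon^*(Y)\le\epsilon_p(h/M)+\frac{\bar d+2}{n}+\Big(\frac{\log n}{n}\Big)^{1/2}. \tag{3.3}$$

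PROOF. Put $\alpha=h/M$ and arrange the indices on a cycle. A uniformly placed arc of $\ell$ indices contains $\{i(a)\}\cup N_a$ with probability at least $(\ell-d_a)_+/n$.

Suppose first that $\alpha\le(1-\alpha)/\gamma$. Then $\alpha\le3/7$. Take $\ell=\lceil\alpha n+\bar d\rceil\le n$, and replace all responses on a random arc by zero. By Condition 1, a predictor whose arguments are all zero is zero. The expected proportion of zero residuals is therefore at least $\alpha$. Some arc produces at least $h$ of them, and (3.3) follows from Condition 2(i).

Suppose next that $\alpha>(1-\alpha)/\gamma$, so that $(1-\alpha)/\gamma<3/7$. Put

$$\ell=\lceil n(1-\alpha)/\gamma+\bar d\rceil+1\le n/2.$$

Fix $Y$ and a large $t$ as in Lemma 3.1. Place two adjacent arcs of $\ell$ indices at a uniform position, independently of $\delta$. Form the sample which agrees with $Y^+$ on the first arc, with $Y^-$ on the second, and with $Y$ elsewhere. Let $U$ be the proportion of its residuals with norm at least $\sqrt t$. By (3.2),

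$$E[U]\ge\gamma(\ell-\bar d)/n\ge1-\alpha+\gamma/n.$$

Given the arcs, the number of replaced rows is at most a sum of $2\ell$ independent indicators with total mean $\rho\ell+(1-\rho)\ell=\ell$. By Hoeffding's inequality [10], it exceeds $\ell+(n\log n)^{1/2}$ with probability at most $n^{-2}$.

Since $U\le1$, some outcome has at most $\ell+(n\log n)^{1/2}$ replaced rows and $U>1-\alpha$. For this outcome the $h$th smallest residual norm is at least $\sqrt t$. Let $t\to\infty$ and apply Condition 2(ii). ∎

COROLLARY 3.1. *Suppose that the errors have a density. For any local sequence of estimators satisfying Conditions 1 and 2, almost surely*

$$\limsup_{n\to\infty}\epsilon^*(Y)\le\begin{cases}3/7,&p=1,\\2/5,&p\ge2.\end{cases}$$

*If $h/M\to1/2$, these bounds become $3/8$ and $1/3$.*

PROOF. We have $\max_\alpha\epsilon_p(\alpha)=1/(1+\gamma)$ and $\epsilon_p(1/2)=1/(2\gamma)$. ∎

REMARK 3.1. The assumption $i(a)\notin N_a$ cannot be dropped. Let $p=1$ and let the responses be distinct. Use blocks of $g^2$ consecutive indices, where $g\to\infty$ and $g^2=o(n)$, and let $\hat y_i$ be the $g$th nearest value to $y_i$ among the other responses in its block. In each block, at most $g$ unreplaced observations have unbounded residuals. At most $g$ have residuals tending to zero, since each of these needs $g$ outliers converging to it. Thus the median of the $r_i^2$ has breakdown point $1/2-o(1)$.

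REMARK 3.2. A familiar count shows that linear predictors cannot attain the bounds of Corollary 3.1. If each residual has at least $\kappa$ nonzero coefficients, a random set of $\epsilon n$ outliers misses on average a proportion at most $(1-\epsilon)^\kappa$ of the residuals. Together with the first argument in the proof above, this bounds the asymptotic breakdown point of a local estimator by $\min\{\alpha,1-\alpha^{1/\kappa}\}$. Since $\kappa\ge2$, this is below $0.382$, and below $0.293$ for $\alpha=1/2$. If linear functions are reproduced and any $q$ rows of $X$ are linearly independent, then $\kappa\ge q+1$ and the bound is $O(q^{-1}\log q)$.

## 4. Estimators attaining the bounds

Let $Z$ be an $n\times k$ matrix with rows $z_i'$ and first column $1_n$, any $k$ rows of which are linearly independent. We may always take $Z=1_n$. For a design in general position we may take $Z=X$. These choices correspond to the locally uniform and locally linear estimators of [11].

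THEOREM 4.1. *Fix $p$, $k$ and $0<\alpha<1$. Let $g=g_n$ be integers with $g\to\infty$ and $g^2=o(n)$. For all large $n$ there is an estimator (2.1) with the following properties.*

(i) *It has at most one residual for each observation, all spans are at most $g^2$, and $\Phi$ is the rule of Example 2.2 with $h=\lceil\alpha M\rceil$.*

(ii) *For every nonsingular $p\times p$ matrix $\Gamma$ and every $k\times p$ matrix $\Theta$,*

$$\hat y_i(Y\Gamma+Z\Theta)=\Gamma'\hat y_i(Y)+\Theta'z_i.$$

(iii) *If any $k+p$ rows of $[Z,Y]$ are linearly independent, then $\epsilon^*(Y)\ge\epsilon_p(\alpha)-o(1)$, uniformly in $Y$ and $Z$.*

The assumption in (iii) holds for almost every $Y$. Hence the leading term of (3.3) is exact for every threshold $\alpha\in(0,1)$, and the four constants in Corollary 3.1 are best possible.

We first describe the construction. Divide the first $M=g^2\lfloor n/g^2\rfloor$ indices into consecutive *blocks* of size $g^2$, and divide each block into $g$ *groups* of size $g$. For a group $G$ in a block $B$, put $R=B\setminus G$. The prediction for $i\in G$ will be $\Theta'z_i$ for some $k\times p$ matrix $\Theta$, called a *fit*.

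Put $s=k+p$ and $v_j=(z_j',y_j')'$. If $(v_j)_{j\in J}$ is a basis of $R^s$, let $\|v\|_J$ be the largest absolute coordinate of $v$ in that basis. For an index set $A$ with $|A|\ge s$, define

$$\operatorname{cond}(A)=\max\{\|v_j\|_J:\ j\in A,\ J\subset A,\ |J|=s\},$$

with value $\infty$ if some such $J$ does not give a basis. Fix a finite number $\Lambda$, whose value matters only in Section 5. If $\operatorname{cond}(R)\le\Lambda$, call $G$ *regular*, and let all its members use the least squares fit on $R$.

For the other groups we shall specify four objects, using only the responses in $R$:

- a finite set of *guesses*, each with an associated fit;
- a probability distribution $\pi$ on the guesses;
- a finite set of *tests*;
- a rule which, given $v_i$, assigns a *score* 0 or 1 to each pair of a guess and a test.

The resulting table of scores is the *color* of $i$. Lemma A.2 then chooses a guess for each $i\in G$ from the colors of the other members of $G$, and $i$ uses the associated fit. Thus $\hat y_i$ depends only on the responses in $B\setminus\{i\}$.

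**The case $p=1$.** For a $k$-subset $J$, let $\beta_J$ be the fit which interpolates the observations in $J$. Given $S\subset B$ and $t\ge0$, join two $k$-subsets of $S$ if their fits are at Euclidean distance at most $t$. The connected components partition the $k$-subsets of $S$, and this partition becomes coarser as $t$ increases.

The *support* of a component is the union of its members. Call a partition *admissible* if the supports of any two distinct components share fewer than $k$ indices. The components of admissible partitions are the *clusters* of $S$. Two clusters are nested or disjoint, and the supports of disjoint clusters share fewer than $k$ indices.

Put $m=\lfloor\sqrt g\rfloor$. For $|S|=m$, give a cluster with support $P$ the mass $(|P|-3k)_+/m$. The support sizes of $l\le4$ disjoint clusters add up to at most $m+\binom l2k$, so their masses add up to at most one. Lemma A.1, applied to the admissible partitions, gives a distribution $\pi_S$ on the $k$-subsets of $S$. We choose it as a function of $S$ and these partitions only.

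Let $\pi_R$ and $\pi_B$ be the averages of $\pi_S$ over the $m$-subsets of $R$ and of $B$. As in bagging [4], the averaging serves to make the result stable. A random $m$-subset of $B$ meets $G$ with probability at most $m/g$, so

$$|\pi_R(\mathcal A)-\pi_B(\mathcal A)|\le m/g \tag{4.1}$$

for every family $\mathcal A$ of $k$-subsets.

Among the clusters of $R$ with support larger than $g^2/m$, take those minimal under inclusion, and choose one $k$-subset from each. Call these subsets *anchors*. For large $g$ there is at least one anchor. There are fewer than $2m$, since $2m$ such supports would cover more than $2g^2-2m^2k>g^2$ indices. Let $J^*$ be the anchor whose fit is nearest to $\beta_J$.

The guesses are the $k$-subsets $J$ of $R$, with fits $\beta_{J^*}$ and distribution $\pi_R$. A test is a pair $(J_0,j_0)$ of a $k$-subset and an element of $R$. The score is 1 if and only if

$$|y_i-z_i'\beta_{J^*}|\le|y_{j_0}-z_{j_0}'\beta_{J_0}|.$$

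**The case $p\ge2$.** Call a subset of $R$ *large* if it has more than $g^2/3+s$ elements. Call two sets *linked* if they share at least $s$ elements. Among any three large sets, two are linked.

Let $A_1$ minimize cond among the large sets. Let $A_2$ minimize it among the large sets not linked with $A_1$; if there is none, put $A_2=A_1$. For $l=1,2$ and $0\le K<\infty$, put $L_l(K)=0$ if $\operatorname{cond}(A_l)>K$, and otherwise

$$L_l(K)=\max\{|A|:\ A\subset R\text{ is linked with }A_l,\ \operatorname{cond}(A)\le K\}.$$

These are nondecreasing step functions which vanish at $K=0$. Let $(L_1,L_2)$ be the last pair of values, as $K$ increases, whose sum is at most $g^2+s$. Define

$$\varphi(b)=\frac{3b-1}{2b}\quad(b>1/3),\qquad \varphi(b)=0\quad(b\le1/3).$$

If $b,b'\ge0$ and $b+b'\le1$, then $\varphi(b)+\varphi(b')\le1$. When both terms are positive, this follows from $1/b+1/b'\ge4$. We can therefore choose a distribution $\pi$ on $\{1,2\}$ with

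$$\pi(l)\ge\varphi\big((L_l-s)/g^2\big),\qquad l=1,2. \tag{4.2}$$

The guesses are $l=1,2$, with the least squares fits on $A_l$. A test is a triple $(J_0,j_0,D)$, where $J_0$ is an $s$-subset of $R$, $j_0\in R$ and $D\subset\{1,2\}$. The score is 1 if and only if $l\in D$, $J_0$ gives a basis, and $\|v_i\|_{J_0}\le\|v_{j_0}\|_{J_0}$.

**Completion of the construction.** In both cases, let the set of colors consist of all tables that can occur as $i$ ranges over $G$ and $y_i$ over $R^p$. This set depends on the responses in $R$ only.

For given $i$, a table is determined by the signs of $g^{O(1)}$ affine functions of $y_i$. Since $H$ affine functions on $R^p$ have at most $(2H+1)^p$ sign patterns, there are $g^{O(1)}$ colors. There are also $g^{O(1)}$ tests. Lemma A.2 therefore gives, for all data and every test,

$$\sum_{i\in G}(\text{score obtained by }i)\ \ge\ \sum_{i\in G}(\pi\text{-mean score of }i)-\Delta,\qquad \Delta=O(\sqrt{g\log g}). \tag{4.3}$$

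All ties are broken by labels, and one output of Lemma A.1 or A.2 is fixed for each input. Every choice is then a function of finitely many semialgebraic conditions, which are invariant under $Y\mapsto Y\Gamma+Z\Theta$. The predictors are thus measurable and satisfy (ii).

To prove (iii), fix $n$ and $Y$ as in the theorem. Consider a sequence of samples which agree with $Y$ outside a fixed set of indices. Call the unreplaced indices *clean*. Below, "bounded" refers to this sequence, while $o(1)$ refers to $g\to\infty$ and depends only on $g$, $p$ and $k$.

LEMMA 4.1. *If a proportion $\theta$ of a block is replaced, then along a subsequence at least $g^2\{1-\gamma\theta-o(1)\}$ residuals in that block are bounded.*

PROOF. We may assume $\theta<3/4$, so that every $R$ contains at least $s$ clean indices. Pass to a subsequence along which all the discrete choices and comparisons in the construction are constant. For a regular group, expansion in a clean basis shows that all responses in $R$ are bounded. Its fit is therefore bounded.

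*The case $p=1$.* We may also assume that each of the quantities $\|\beta_J-\beta_{J'}\|$ and $|y_j-z_j'\beta_J|$ in the block is bounded or tends to infinity, and that their order is constant. Call $J$ and $J'$ equivalent if $\beta_J-\beta_{J'}$ is bounded. For an equivalence class $\mathcal C$ and any $J\in\mathcal C$, put

$$P(\mathcal C)=\{j\in B:\ y_j-z_j'\beta_J\text{ is bounded}\}.$$

Since any $k$ rows of $Z$ are independent, a $k$-subset belongs to $\mathcal C$ if and only if it is contained in $P(\mathcal C)$. Hence the nonempty restrictions of the classes to any $S\subset B$ form an admissible partition, with supports $P(\mathcal C)\cap S$. If $\mathcal C_0$ is the class of bounded fits, then $P(\mathcal C_0)$ contains all clean indices of $B$.

For each $m$-subset $S$, Lemma A.1 gives

$$\sum_{\mathcal C}\pi_S(\mathcal C)\frac{|P(\mathcal C)\cap S|}{m}\ge\frac43\cdot\frac{|P(\mathcal C_0)\cap S|-3k}{m}-\frac13. \tag{4.4}$$

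There are at most $g^{2k}$ classes. For a uniformly chosen $S\subset B$, Hoeffding's exponential moment bound for sampling without replacement [10] yields

$$E\max_{\mathcal C}\Big\{\frac{|P(\mathcal C)\cap S|}{m}-\frac{|P(\mathcal C)|}{g^2}\Big\}\le\Big(\frac{k\log g}{m}\Big)^{1/2}=o(1).$$

Averaging (4.4), we get

$$\sum_{\mathcal C}\pi_B(\mathcal C)|P(\mathcal C)|\ge g^2\{1-4\theta/3-o(1)\}.$$

Call $\mathcal C$ *heavy* if $|P(\mathcal C)|>g^2/m+g$. The other classes contribute $o(g^2)$ to the last sum. Let $e_i$ be the total $\pi_B$-probability of the heavy classes with $i\in P(\mathcal C)$. Then

$$\sum_{i\in B}e_i\ge g^2\{1-4\theta/3-o(1)\}. \tag{4.5}$$

Let $(J_0,j_0)$ give the largest of the bounded quantities $|y_j-z_j'\beta_J|$ in the block. Discard the at most $k+1$ groups which meet $J_0\cup\{j_0\}$.

Consider a remaining group which is not regular. Under the test $(J_0,j_0)$, a score is 1 exactly when the corresponding residual is bounded. Every heavy class contains an anchor, because its restriction to $R$ is a cluster with support larger than $g^2/m$. Thus, if $J\subset R$ belongs to a heavy class, $J^*$ belongs to the same class. By (4.1), the mean score of $i$ is at least $e_i-m/g$. By (4.3), the group has at least $\sum_{i\in G}e_i-m-\Delta$ bounded residuals.

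The same bound holds for a regular group. There $r_i$ is bounded for $i\in P(\mathcal C_0)$. Moreover $\pi_R(\mathcal C_0)=1$, so (4.1) gives $e_i\le m/g$ for every other $i$. Summing over the groups and using (4.5) proves the assertion.

*The case $p\ge2$.* Put $b=1-\theta-(g+s)/g^2$. The assertion is trivial if $b\le1/3$, so assume $b>1/3$.

Call an index set $A$ *proper* if its vectors $v_j$ are bounded and the determinants of any $s$ of them are bounded away from zero. We use the following fact:

(4.6) a set with bounded cond which is linked with a proper set is proper.

Indeed, expansion in a common basis bounds all its vectors. Expansion of that common basis in any other basis from the set bounds the determinant of the latter away from zero.

Consider a group which is not regular, and let $C$ be the clean part of $R$. This set is large and proper, $(|C|-s)/g^2\ge b$, and $K_0=\operatorname{cond}(C)$ is a finite constant. Let $D$ be the set of $l$ for which $A_l$ is proper. We claim that

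$$\pi(D)\ge\varphi(b). \tag{4.7}$$

We have $\operatorname{cond}(A_1)\le K_0$. If $C$ is not linked with $A_1$, then $\operatorname{cond}(A_2)\le K_0$ and $A_2$ is not linked with $A_1$. In that case $C$ must be linked with $A_2$. So in either case some $A_l$ is linked with $C$ and has cond at most $K_0$. For this $l$ we have $L_l(K_0)\ge|C|$, and $l\in D$ by (4.6).

If $L_1(K_0)+L_2(K_0)\le g^2+s$, then $L_l\ge|C|$, and (4.7) follows from (4.2). Otherwise both terms are positive, and the sets $A$ and $A'$ attaining $L_l(K_0)$ and $L_{3-l}(K_0)$ are linked. Applying (4.6) along the chain $A_l,A,A',A_{3-l}$ gives $D=\{1,2\}$. This proves (4.7).

Choose a clean $s$-subset $J_0$ of the block, and a clean $j_0$ which maximizes $\|v_j\|_{J_0}$ over the clean $j$ in the block. Discard the at most $s+1$ groups meeting $J_0\cup\{j_0\}$.

In a remaining group which is not regular, use the test $(J_0,j_0,D)$. A score of 1 implies that both the response and the fit are bounded. Each clean index has mean score at least $\varphi(b)$. In a regular group, every clean index has a bounded residual. By (4.3), the block has at least

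$$\varphi(b)\{(1-\theta)g^2-(s+1)g\}-g\Delta=g^2\{1-3\theta/2-o(1)\}$$

bounded residuals, since $b\varphi(b)=(3b-1)/2$. ∎

PROOF OF THEOREM 4.1. Only (iii) remains. Fix $\epsilon<\epsilon_p(\alpha)$ and take $n$ large, depending only on $\epsilon$, $\alpha$, $p$, $k$ and $(g_n)$. Suppose that replacing at most $\epsilon n$ rows causes breakdown. Then there is a sequence of samples, with a fixed set of replaced rows, along which one of two things happens:

(a) the smallest eigenvalue of $\hat\Sigma$ tends to zero;

(b) the smallest eigenvalue stays away from zero and the largest tends to infinity.

In case (a), along a subsequence, there are unit vectors $u$ such that $u'r_i\to0$ for $h$ fixed indices. Fewer than $s$ clean indices using the same fit $\Theta$ can have this property. Otherwise a fixed nonsingular $s\times s$ submatrix of $[Z,Y]$ would send the vectors $(-(\Theta u)',u')'$, of norm at least one, to a null sequence. Each group uses at most $2\sqrt g$ fits. Hence $h\le\epsilon n+2sn/\sqrt g$, which is false for large $n$ because $\epsilon<\alpha$.

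In case (b), Lemma 4.1 gives a subsequence with at least $M-\gamma\epsilon n-o(n)\ge h$ bounded residuals. A fixed ball contains them, so $\det\hat\Sigma$ is bounded. This contradicts (b). ∎

## 5. Asymptotic properties

We now check that the bounds can be attained without losing consistency.

THEOREM 5.1. *Suppose that the errors are $N_p(0,\Sigma)$ with $\Sigma$ positive definite, and that the design points lie in a fixed closed cube on which $\eta$ is continuous. The labeling and $\Lambda=\Lambda_n$ can be chosen, independently of $\eta$ and $\Sigma$, so that the estimator of Theorem 4.1 converges to $\Sigma$ in probability.*

PROOF. Label the design points along a continuous curve from $[0,1]$ onto the cube. The blocks occupy parameter intervals of total length at most one, and their number tends to infinity. Put $\omega_B=\max_{i,j\in B}\|\eta(x_i)-\eta(x_j)\|$. By uniform continuity, the average of $\omega_B^2$ over the blocks tends to zero.

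For fixed $n$, consider the normal densities of $Y$ with mean entries in $[-n,n]$ and eigenvalues of $\Sigma$ in $[1/n,n]$. They have a common integrable majorant, and $\operatorname{cond}(\{1,\dots,n\})$ is finite almost everywhere. We can thus choose $\Lambda_n$ so that, under each of these densities, all groups are regular with probability at least $1-1/n$. It therefore suffices to treat the least squares predictors

$$\hat y_i=\sum_{j\in R}w_{ij}y_j,\qquad \sum_jw_{ij}=1,\qquad \sum_jw_{ij}^2=z_i'(Z_R'Z_R)^{-1}z_i,$$

where $Z_R$ consists of the rows of $Z$ in $R$.

Put $\lambda_G=\sum_{i\in G}z_i'(Z_B'Z_B)^{-1}z_i$. These numbers add up to $k$ in each block, so at most $2k$ of them exceed $1/2$. For the other groups, $Z_R'Z_R-\frac12Z_B'Z_B$ is non-negative definite, and hence $\sum_{i\in G}\sum_jw_{ij}^2\le2\lambda_G$. Summing over the members of these groups, we obtain from the Cauchy–Schwarz inequality

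$$g^{-2}\sum_iE\|r_i-\varepsilon_i\|^2\le2k(\omega_B^2+g^{-2}\operatorname{tr}\Sigma).$$

The omitted groups form a proportion at most $2k/g$. Consequently the empirical distribution of the residuals converges weakly to $N_p(0,\Sigma)$ in probability. Weak convergence to a nonsingular normal law is uniform over convex sets (Ranga Rao [12]). In particular, $\Pr\{\hat\Sigma=0\}\to0$.

By equivariance we may take $\Sigma=I_p$. Let $E_0$ be the centered ball of normal probability $\alpha$, and let $E_n$ be the ellipsoid of Example 2.2. The uniform convergence shows that $E_n$ has normal probability at least $\alpha-o_P(1)$ and volume at most $\operatorname{vol}(E_0)+o_P(1)$. Let $f$ be the normal density and $f_0$ its value on the boundary of $E_0$. Then

$$\int_{E_n\triangle E_0}|f-f_0|=\int_{E_0}f-\int_{E_n}f+f_0\{\operatorname{vol}(E_n)-\operatorname{vol}(E_0)\}\le o_P(1).$$

Since $f$ is strictly decreasing in the radius, $\operatorname{vol}(E_n\triangle E_0)\to0$ in probability. For centered ellipsoids this implies convergence of the defining matrices, so $\hat\Sigma\to I_p$. ∎

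## Appendix. Two combinatorial lemmas

LEMMA A.1. *Let $\mathcal P_1,\dots,\mathcal P_T$ be successively coarser partitions of a finite set $\Omega$. Let $\mu$ be a non-negative function on their members which is nondecreasing under inclusion. Suppose that the sum of $\mu$ over any collection of at most four pairwise disjoint members is at most one. Then there is a probability distribution $\pi$ on $\Omega$ such that*

$$\sum_{C\in\mathcal P_t}\pi(C)\mu(C)\ge\frac43\max_{C\in\mathcal P_t}\mu(C)-\frac13,\qquad t=1,\dots,T. \tag{A.1}$$

PROOF. In each partition choose a member of largest mass, and call it the *leader*. The masses of the leaders are nondecreasing in $t$. Discard the partitions whose leaders have mass at most $1/4$, since (A.1) is trivial for them. We may assume that some partition remains.

The remaining leaders which are minimal under inclusion are disjoint, so there are at most three. Choose a point in each. Every remaining leader contains a chosen point, and we seek $\pi$ supported on these points. Such distributions form a simplex of dimension at most two. By Helly's theorem, it suffices to satisfy any three or fewer of the inequalities.

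Suppose that three pairwise disjoint leaders are involved. In order of $t$, their masses satisfy $1/4<b_1\le b_2\le b_3<1/2$. Put $b_0=1/4$, and give a chosen point in the $j$th leader the weight

$$w_j=\frac43\cdot\frac{b_j-b_{j-1}}{b_j}.$$

These weights add up to at most $\frac43\log(b_3/b_0)<\frac43\log2<1$. Assign the remainder to any chosen point. For the $j$th partition, the left side of (A.1) is at least $\sum_{l\le j}w_lb_l=(4b_j-1)/3$, as required.

In every other case, there are chosen points $\omega$ and $\omega'$, possibly equal, such that each leader involved contains at least one of them. Give them weights $w$ and $1-w$. An inequality whose leader contains both points holds for all $w$. Each other inequality defines an interval of $w$, which contains 1 if its leader contains $\omega$, and 0 if its leader contains $\omega'$. It suffices to show that two intervals of opposite kinds intersect.

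By symmetry, let the earlier leader contain $\omega$ and have mass $b$, and let the later one have mass $b'$. These leaders are disjoint, so $b\le b'\le1-b$. Take $w=(4b-1)/(3b)$. The earlier inequality holds because its left side is at least $wb$. The left side of the later one is at least $b'-w(b'-b)$, and

$$w(b'-b)\le w(1-2b)\le b/3\le(1-b')/3.$$

The middle inequality is equivalent to $(3b-1)^2\ge0$. Thus the later inequality also holds. ∎

The second lemma concerns a hat guessing game, in which each player sees all colors but his own. Derandomization by such games is known from the theory of auctions (Aggarwal et al. [1], Ben-Zwi et al. [3]). We claim no novelty for the principle, and prove the version needed here.

LEMMA A.2. *Let $\pi$ be a distribution on a finite set $\mathcal J$, let $\mathcal T$ be a nonempty finite set, and let $\mathcal X$ be a nonempty set of functions from $\mathcal J\times\mathcal T$ to $\{0,1\}$. Put $\Delta=\{\frac g2\log(eg|\mathcal X||\mathcal T|)\}^{1/2}$. There are maps $\psi_i:\mathcal X^{g-1}\to\mathcal J$ such that, for every $c=(c_1,\dots,c_g)\in\mathcal X^g$ and every $\tau\in\mathcal T$,*

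$$\sum_{i=1}^gc_i(\psi_i(c_{-i}),\tau)\ge\sum_{i=1}^g\sum_{j\in\mathcal J}\pi(j)c_i(j,\tau)-\Delta, \tag{A.2}$$

*where $c_{-i}$ is $c$ with its $i$th entry omitted.*

PROOF. Draw all values of all the maps independently from $\pi$. Let $E_c$ be the event that (A.2) fails at $c$ for some $\tau$. Hoeffding's inequality gives

$$\Pr(E_c)\le|\mathcal T|e^{-2\Delta^2/g}=(eg|\mathcal X|)^{-1}.$$

Two such events involve a common random value only if their colorings differ in at most one place. Hence $E_c$ is independent of the family of all the other events, apart from at most $g|\mathcal X|-1$ of them.

The Lovász local lemma [2, Chapter 5] states that finitely many events of probability at most $P$, each independent of the family of all but at most $d$ of the others, can be simultaneously avoided if $eP(d+1)\le1$. This condition holds here. ∎
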